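# Least squares estimation of the drift without a ridge: a universal bound for scalar diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection estimators of a drift function from $N$ independent diffusion paths are usually stabilized by a ridge constraint or a cutoff. In regression, no such device is needed to control the fit on the observed design: standard noise projected on $d$ regressors has mean squared norm at most $d$. We ask whether this remains true for a diffusion, whose design is produced by its own noise. We prove that for every scalar time homogeneous diffusion, every horizon, every $N$ and every choice of $d$ regressors, the squared norm of the projected noise is at most $Cd\log(d/\delta)$ with probability $1-\delta$. The constant $C$ is absolute, and no ellipticity, smoothness or ergodicity is required. The statement fails for time dependent coefficients and in the plane. As a consequence, the $B$-spline ridge estimator satisfies an oracle inequality that is uniform in the radius of the constraint, infinite radius included. After truncation, the unconstrained estimator attains the minimax rate on the whole real line without a logarithmic factor.

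AMS Subject Classification: 62G05, 62M05, 60J55, 60J60

## 1 Introduction

Let $X^{(1)},\dots,X^{(N)}$ be independent real-valued solutions of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

observed continuously on a fixed interval $[0,T]$. The least squares method estimates $b$ by minimizing, over a linear space $S$, the contrast

$$\gamma_N(h)=\frac1{NT}\sum_{j=1}^N\Big(\int_0^Th^2(X^{(j)}_t)\,dt-2\int_0^Th(X^{(j)}_t)\,dX^{(j)}_t\Big). \tag{1.2}$$

Its stochastic error is governed by

$$\nu(h)=\sum_{j=1}^N\int_0^T(h\sigma)(X^{(j)}_t)\,dW^{(j)}_t,\qquad Q(h)=\sum_{j=1}^N\int_0^T(h\sigma)^2(X^{(j)}_t)\,dt,$$

through the statistic

$$\Lambda(S)=\sup_{h\in S}\{2\nu(h)-Q(h)\}=\sup_{h\in S}\frac{\nu(h)^2}{Q(h)},\qquad 0/0=0. \tag{1.3}$$

If the paths were independent of the Brownian motions, $\Lambda(S)$ would be conditionally chi-square with at most $\dim S$ degrees of freedom. Here the same noise produces the numerator and the denominator, and $Q$ can be almost singular near the ends of the observed range. We study whether $\Lambda(S)$ can nevertheless be bounded in terms of $\dim S$ alone.

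### 1.1 State of the art

Work on repeated observations avoids this question by modifying the estimator. Comte & Genon-Catalot (2020) set it to zero when the empirical Gram matrix is ill conditioned. Denis, Dion & Martinez (2021) use discrete data and $B$-splines of degree $M$ on $K$ cells, and they bound the squared norm of the coefficients by $(K+M)L$. Without ellipticity, their variance term is of order $\sqrt{KL/N}$. With ellipticity and on a compact interval, they reach the minimax rate up to a logarithm.

On the real line, Denis *et al.* (2024) obtain the rate $N^{-1/5}$ in the unsquared norm for Lipschitz elliptic coefficients, up to logarithms, and nearly optimal rates when $\sigma=1$. Zhao, Liu & Hoffmann (2025) dispense with ellipticity for bounded neural networks on a compact set, with logarithmic losses.

General bounds for self-normalized martingales rest on the method of mixtures (de la Peña *et al.*, 2007; Abbasi-Yadkori *et al.*, 2011). They add a deterministic matrix to the Gram matrix and pay a log-determinant, so they also rely on a ridge. Chen *et al.* (2026) study unregularized bounds in discrete time. For arbitrary adapted designs, they obtain a bound logarithmic in the number of observations for one regressor, and show that no nontrivial bound exists for two. For particular models, uniform inference across stationary and nonstationary regimes is possible; see Mikusheva (2007) for linear autoregressions. We know of no earlier bound that is uniform over the regressors, even for a single Brownian path.

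### 1.2 Main contributions

Theorem 3.1 shows that $\Lambda(S)\le Cd\log(d/\delta)$ with probability $1-\delta$, where $d=\dim S$. The constant depends on none of $b,\sigma,x_0,T,N,S$. This gives finite sample confidence ellipsoids in every scalar model that is linear in its drift parameters.

For splines, the theorem can be applied on each cell. The variance term is then of order $K/N$, for arbitrary knots and simultaneously for all $L\le\infty$ (Theorem 4.1). Stabilization is therefore needed only away from the observed paths, where truncating the values of the estimator is enough (Theorem 4.3). This yields the rate $N^{-2\beta/(2\beta+1)}$ on the real line, for unbounded and possibly degenerate coefficients.

All our results concern continuous observation. We do not quantify the discretization error.

### 1.3 Outline of the paper

Section 2 fixes the assumptions and notation. Section 3 states the universal bound and describes its limits. Section 4 applies it to spline estimators, and Section 5 lists open questions. The Appendix contains the proofs.

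## 2 General framework

We give the assumption on the model in Section 2.1, the risks in Section 2.2 and the spline spaces in Section 2.3.

### 2.1 Assumptions

The functions $b$ and $\sigma$ are Borel. The following condition is in force throughout.

**Assumption 2.1.** *There is an open interval $J\ni x_0$ on which $\sigma$ does not vanish and $(1+|b|)/\sigma^2$ is locally integrable. If $X$ reaches an endpoint of $J$, it stays there.*

These are the Engelbert–Schmidt conditions (Karatzas & Shreve, 1991, Section 5.5). They cover the model of Denis *et al.* (2021) whenever that process is not constant. Indeed, their coefficients are continuous, and their assumptions make every zero of $\sigma$ absorbing.

### 2.2 Measure of performance

Let $\mu=T^{-1}\int_0^T\mathbb P\circ X_t^{-1}\,dt$ be the mean occupation measure. The empirical norm and the integrated risk are

$$\|h\|_N^2=\frac1{NT}\sum_{j=1}^N\int_0^Th^2(X^{(j)}_t)\,dt,\qquad \mathcal R(h,b)=\int(h-b)^2\,d\mu .$$

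### 2.3 Spaces of approximation

Fix a degree $M\ge0$ and arbitrary deterministic knots $u_0<\dots<u_K$. Put $I_k=[u_{k-1},u_k)$, $I=[u_0,u_K)$ and $\tilde b=b\mathbf 1_I$. Let $\varphi_1,\dots,\varphi_{K+M}$ be the corresponding $B$-splines, which vanish outside $I$. For $L\in(0,\infty]$, set

$$\mathcal S_L=\Big\{\sum_ia_i\varphi_i:\ \sum_ia_i^2\le(K+M)L\Big\}.$$

Let $\mathcal P_k$ be the space of functions $p\mathbf 1_{I_k}$, where $p$ is a polynomial of degree at most $M$. In Section 4 we suppose that $|\sigma|\le\sigma_k$ and $|b|\le b_k$ on $I_k$, for some finite positive numbers $\sigma_k,b_k$. Constants written $C_M$ depend only on $M$.

## 3 A universal bound for the projected noise

### 3.1 Main result

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $T>0$ and $N,d\ge1$. Let $S$ be a linear space of Borel functions, of dimension at most $d$, such that $Q(h)<\infty$ almost surely for each $h\in S$. Then*

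$$\mathbb P\big(\Lambda(S)>Cd\log(d/\delta)\big)\le\delta\quad\text{for all }0<\delta\le\tfrac12,\qquad \mathbb E\,\Lambda(S)\le Cd\log(2d).$$

The difficulty lies near the largest observed value $z$, and symmetrically near the smallest. The local time vanishes at $z$, and conditioning on $z$ biases the noise at every spatial scale below it. Lemma A.3 shows that, for most $z$, a fixed $d$-dimensional space is concentrated around only $d$ of these scales. It remains to show that a deterministic horizon cannot select an exceptional $z$ or an exceptional path. This follows from the log-concavity of passage time laws.

The theorem has a direct parametric consequence.

**Corollary 3.2.** *Suppose that $b=\theta^\top\phi$ on $J$, with $\phi:J\to\mathbb R^d$ known, and that*

$$\widehat I=\sum_j\int_0^T(\phi\phi^\top\sigma^{-2}\mathbf 1_J)(X_t^{(j)})\,dt$$

*is almost surely finite. Let $\widehat\theta$ solve the likelihood equation $\widehat I\widehat\theta=\sum_j\int_0^T(\phi\sigma^{-2}\mathbf 1_J)(X^{(j)}_t)\,dX_t^{(j)}$. Then, for $0<\delta\le1/2$,*

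$$\mathbb P\big((\widehat\theta-\theta)^\top\widehat I(\widehat\theta-\theta)\le Cd\log(d/\delta)\big)\ge1-\delta .$$

Indeed, this quadratic form is $\Lambda(S)$ for the span of the functions $\phi_i\sigma^{-2}\mathbf 1_J$. One radius is thus valid for ergodic, null recurrent, transient and absorbed processes, even when $N=1$.

### 3.2 Limits of the result

For Brownian paths and $d$ linearly independent bounded continuous regressors, the central limit theorem gives $\Lambda(S)\to\chi^2_d$ in law as $N\to\infty$. So the order $\log(1/\delta)$ is optimal for fixed $d$. For fixed $\delta$, the order in $d$ is optimal up to the factor $\log d$.

Time homogeneity cannot be dropped. For $A,t_0>0$, take $x_0=0$, $N=1$ and

$$\sigma(t,x)=\mathbf 1\{|x|<A\sqrt{t+t_0}\},\qquad b(t,x)=\frac{x\,(1-\sigma(t,x))}{2(t+t_0)}.$$

A solution equals $W$ until the time $\tau$ at which it meets the curve $|x|=A\sqrt{t+t_0}$, and then follows that curve. If $S$ is the space of constants, then $\Lambda(S)=W_\tau^2/\tau\ge A^2$ on $\{\tau\le T\}$. By the law of the iterated logarithm, $\mathbb P(\tau\le T)\to1$ as $t_0\to0$. Since $A$ is arbitrary, no universal bound holds.

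The same example rules out homogeneous diffusions in the plane, since $(t,X_t)$ is one. It also shows that $T$ cannot be replaced by a bounded stopping time, even for Brownian motion.

## 4 Optimal rates of convergence without the constraint

For $L\in(0,\infty]$, let $\widehat b_L$ minimize $\gamma_N$ over $\mathcal S_L$. Among several minimizers, take the one whose coefficient vector has least norm. For finite $L$, this is the continuous time version of the estimator of Denis *et al.* (2021). For $L=\infty$, it is ordinary least squares.

### 4.1 Empirical risk

**Theorem 4.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C_M(NT)^{-1}\sum_{k=1}^K\sigma_k^2$ such that, almost surely and for all $L\in(0,\infty]$, the estimator $\widehat b_L$ exists and*

$$\|\widehat b_L-\tilde b\|_N^2\le\inf_{h\in\mathcal S_L}\|h-\tilde b\|_N^2+\Xi .$$

No relation between $K$ and $N$ is required, and $L$ may depend on the data. In particular, the slow variance term $\sqrt{KL/N}$ is not a cost of dropping ellipticity.

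### 4.2 Integrated risk

A good fit on the observed paths does not prevent poor extrapolation.

**Proposition 4.2.** *If $b=0$, $\sigma=1$ and $x_0<u_0$, then $\mathbb E\,\mathcal R(\widehat b_\infty,\tilde b)=\infty$ for all $N$ and $T$.*

We therefore define $\bar b_L=(-b_k)\vee(\widehat b_L\wedge b_k)$ on $I_k$, and $\bar b_L=0$ outside $I$. This step uses the bounds $b_k$ but no information on $\sigma$.

**Theorem 4.3.** *For each $L\in(0,\infty]$,*

$$\mathbb E\,\mathcal R(\bar b_L,\tilde b)\le C_M\Big\{\inf_{h\in\mathcal S_L}\mathcal R(h,\tilde b)+\frac1N\sum_{k=1}^K\Big(\frac{\sigma_k^2}T+b_k^2\Big)\Big\}.$$

### 4.3 Rates on an interval and on the real line

Let $0<\beta\le M+1$, and let $l$ be the largest integer strictly below $\beta$. We write $b\in\Sigma(\beta,R)$ on an interval if $|b^{(l)}(x)-b^{(l)}(y)|\le R|x-y|^{\beta-l}$ there. Put $K_N=\lceil N^{1/(2\beta+1)}\rceil$.

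**Corollary 4.4.** *The constant $C$ below depends only on $M,R,C_0,T,x_0$.*

*(i) Suppose that $b\in\Sigma(\beta,R)$ and $|b|+|\sigma|\le C_0$ on $[0,1]$. Divide $[0,1)$ into $K_N$ equal cells and take $b_k=C_0$. Then*

$$\mathbb E\,\mathcal R(\bar b_\infty,\tilde b)\le CN^{-2\beta/(2\beta+1)}.$$

*(ii) Suppose that $b\in\Sigma(\beta,R)$ and $|b(x)|+|\sigma(x)|\le C_0(1+|x|)$ on $\mathbb R$. Let $A_N=\lceil K_N^{1/4}\rceil$. For each integer $-A_N\le i<A_N$, divide $[i,i+1)$ into $\lceil K_N(1+|i|)^{-4}\rceil$ equal cells, and take $b_k=C_0(2+|i|)$ on them. Then*

$$\mathbb E\,\mathcal R(\bar b_\infty,b)\le CN^{-2\beta/(2\beta+1)}.$$

For $\beta\ge1$, this is the order of the minimax lower bound that Denis *et al.* (2021, Theorem 4.7) prove for elliptic models and estimation on $[0,1]$.

## 5 Conclusion

For scalar time homogeneous diffusions, least squares fits the observed paths essentially as well as it would with a design independent of the noise. The ridge constraint is not needed for this, and truncation can replace it for the integrated risk.

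We leave open whether the factor $\log d$ in Theorem 3.1 can be removed, although it plays no role for splines of fixed degree. The constant $C$ has not been optimized, and a realistic value would be needed to use Corollary 3.2 in practice. Finally, the proof relies on local times, so a bound for discretely sampled splines that is uniform in $L$ would require another argument.

# Appendix

## A Technical results

For a vector $v$ and a positive semidefinite matrix $G$, put

$$\Lambda(v,G)=\sup_\theta\{2\theta^\top v-\theta^\top G\theta\}.$$

In a basis of $S$, the statistic (1.3) has this form. We use three elementary properties.

- **(P1)** $\Lambda(v+v',G+G')\le\Lambda(v,G)+\Lambda(v',G')$. Hence the statistic is subadditive when we split the time interval, the state space or the set of paths.
- **(P2)** $\Lambda$ is lower semicontinuous. Hence a bound on $\mathbb P(\Lambda>x)$ passes to limits in probability of $(v,G)$.
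- **(P3)** For invertible $G$, the map $v\mapsto\Lambda(v,G)^{1/2}=(v^\top G^{-1}v)^{1/2}$ is a norm.

The first lemma is the method of mixtures (de la Peña *et al.*, 2007).

**Lemma A.1.** *Let $V$ be a continuous local martingale in $\mathbb R^d$ with $V_0=0$ and bracket $G$, and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, we have $\Lambda(V_t,G_t)\le10d\log(1/\varepsilon)$ at all times $t$ such that $\varepsilon\,\mathrm{Id}\preceq G_t\preceq\varepsilon^{-1}\mathrm{Id}$.*

*Proof.* Integrate $\exp(\theta^\top V_t-\theta^\top G_t\theta/2)$ against $\mathcal N(0,\varepsilon^{-1}\mathrm{Id})$. This gives the supermartingale

$$\det(\mathrm{Id}+G_t/\varepsilon)^{-1/2}\exp\big(\tfrac12V_t^\top(G_t+\varepsilon\,\mathrm{Id})^{-1}V_t\big),$$

which stays below $1/\varepsilon$ with probability at least $1-\varepsilon$. At the times considered, $G_t+\varepsilon\,\mathrm{Id}\preceq2G_t$. Therefore

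$$\Lambda(V_t,G_t)\le2d\log(1+\varepsilon^{-2})+4\log(1/\varepsilon)\le10d\log(1/\varepsilon).\qquad\square$$

**Lemma A.2.** *Let $e=(e_1,\dots,e_d)^\top$ be orthonormal in $L^2(w(x)dx)$. Let $Z\ge0$ be a measurable random field, and put $G=\int ee^\top Z\,dx$.*

*(i) If $\mathbb EZ\le\kappa w$, then $\mathbb P(G\not\preceq\varepsilon^{-1}\mathrm{Id})\le\kappa d\varepsilon$.*

*(ii) If an event $E$ satisfies $\mathbb P(E,\,Z(x)<2\varepsilon w(x))\le\eta$ for all $x$, then $\mathbb P(E,\,G\not\succeq\varepsilon\,\mathrm{Id})\le2d\eta$.*

*Proof.* For (i), apply Markov's inequality to $\operatorname{tr}G$. For (ii), put $P=\int ee^\top w\mathbf 1_{\{Z<2\varepsilon w\}}dx$. Then $G\succeq2\varepsilon(\mathrm{Id}-P)$ and $\mathbb E[\mathbf 1_E\operatorname{tr}P]\le d\eta$. So $\mathbb P(E,\operatorname{tr}P>1/2)\le2d\eta$. □

The next lemma is the main deterministic step.

**Lemma A.3.** *Let $S$ be a $d$-dimensional space of polynomials. There is a function $\Gamma\ge0$, with $\int_0^c\Gamma(z)\,dz\le2dc$ for all $c>0$, that has the following property. For each $z>0$ there are numbers $\rho_1,\dots,\rho_d>0$ and a basis $e$ of $S$, orthonormal in $L^2((0,z),(z-x)dx)$, such that for all $\kappa>1$*

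$$\sum_{i=1}^d\int_{(0,z)\setminus\mathcal A}|e_i(x)|\,dx\le\frac{2\Gamma(z)}{\sqrt\kappa},\qquad\text{where }\ \mathcal A=\bigcup_{i=1}^d\{x:\rho_i/\kappa\le z-x\le\kappa\rho_i\}.$$

*Proof.* Take any basis $g$ of $S$. For $p=0,1,2$, the matrix $\Sigma_p(z)=\int_0^z(z-x)^pgg^\top dx$ is positive definite. Moreover $\Sigma_1'=\Sigma_0$ and $\Sigma_2'=2\Sigma_1$. Hence

$$\frac d{dz}\operatorname{tr}(\Sigma_1^{-1}\Sigma_2)=2d-\Gamma(z),\qquad\Gamma:=\operatorname{tr}(\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1}\Sigma_2).$$

Since $0\le\operatorname{tr}(\Sigma_1^{-1}\Sigma_2)\le zd$, integration gives $\int_0^c\Gamma\le2dc$.

The value of $\Gamma(z)$ does not depend on the basis. Fix $z$ and choose a basis $e$ in which $\Sigma_1=\mathrm{Id}$ and $\Sigma_2=\operatorname{diag}(\rho_i)$. Then $\Gamma(z)=\sum_i\Gamma_i$, with $\Gamma_i=\rho_i\int_0^ze_i^2$. The Cauchy–Schwarz inequality on $(0,z)$ gives $\Gamma_i\ge1$, and also

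$$\int_{z-x<\rho_i/\kappa}|e_i|\le\sqrt{\Gamma_i/\kappa},\qquad\int_{z-x>\kappa\rho_i}|e_i|\le\rho_i^{1/2}\Big(\int_{\kappa\rho_i}^\infty\frac{dy}{y^2}\Big)^{1/2}=\frac1{\sqrt\kappa}.$$

Both bounds are at most $\Gamma_i/\sqrt\kappa$. Summing over $i$ ends the proof. □

The last lemma is used only for Theorem 4.3. It combines the usual exchangeability argument for leverage scores (see Mourtada *et al.*, 2021) with the blocking used for medians of means.

**Lemma A.4.** *For any $d$-dimensional space $\mathcal P$ of bounded Borel functions and any $\kappa>0$,*

$$\mathbb E\sup_{f\in\mathcal P}\Big\{\int(f^2\wedge\kappa)\,d\mu-64d\|f\|_N^2\Big\}\le\frac{64d\kappa}N .$$

*Proof.* By homogeneity, take $\kappa=1$. For a block $\mathcal J$ of $n$ paths, put

$$q_{\mathcal J}(f)=\sum_{j\in\mathcal J}\frac1T\int_0^Tf^2(X^{(j)}_t)\,dt,\qquad v_{\mathcal J}(x)=\sup_{f\in\mathcal P}\{2f(x)-f(x)^2-q_{\mathcal J}(f)\}.$$

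Optimizing over the multiples of one function gives $v_{\mathcal J}\ge f^2/(f^2+q_{\mathcal J}(f))$. Therefore

$$\int(f^2\wedge1)\,d\mu\le2\,(1\vee q_{\mathcal J}(f))\int v_{\mathcal J}\,d\mu. \tag{A.1}$$

Evaluate each path at an independent uniform time. By Jensen's inequality,

$$\mathbb E\int v_{\mathcal J}\,d\mu\le\mathbb E\sup_f\Big\{2f(\xi_0)-\sum_{i=0}^nf(\xi_i)^2\Big\},$$

where the $\xi_i$ are independent with law $\mu$. The supremum is a diagonal entry of the orthogonal projection onto $\{(f(\xi_i))_{i=0}^n:f\in\mathcal P\}$. By exchangeability, its mean is at most $d/(n+1)$.

For $1\le p\le N$, form $p$ disjoint blocks of size $\lfloor N/p\rfloor$. Each satisfies $\int v_{\mathcal J}\,d\mu\le16dp/N$ with probability at least $15/16$. At least half of them do so, except with probability $2^p16^{-p/2}=2^{-p}$. In that case, for each $f$, one of these blocks also has $q_{\mathcal J}(f)\le2N\|f\|_N^2/p$.

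By (A.1), the supremum in the lemma thus exceeds $32dp/N$ with probability at most $2^{-p}$. This also holds for $p>N$, since the supremum is at most $1$. Summing over $p\ge0$ gives the claim. □

## B Proofs of Section 3

Write $\lambda(\delta)=d\log(d/\delta)$, and note that $\lambda(\delta^k)\le k\lambda(\delta)$ for $k\ge1$. To prove a bound $\mathbb P(\,\cdot>C\lambda(\delta))\le\delta$ for $\delta\le1/2$, it is therefore enough to prove one with right-hand side $C'\delta$ or $C'\sqrt\delta$ for $\delta\le1/e$. We take $\delta\le1/e$ in the proofs. All constants in this section are absolute.

### B.1 Reduction to a time changed Brownian motion

Let $B$ be a Brownian motion from $0$. Denote its running maximum by $\bar B$, its hitting times by $H_z$ and its local times by $L^x_u$.

Let $s$ be a scale function of $X$ with $s(x_0)=0$. Let $m$ be the measure on $s(J)$ with the positive, locally integrable density $(s'\sigma)^{-2}\circ s^{-1}$. We can write $s(X_t)=B_{\gamma(t)}$, where

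$$A_u=\int L^x_u\,m(dx),\qquad\gamma(t)=\inf\{u:A_u>t\}\wedge H,$$

and $H$ is the exit time of $B$ from $s(J)$ (Karatzas & Shreve, 1991, Section 5.5). For $g=(h/s')\circ s^{-1}$, extended by zero,

$$\int_0^T(h\sigma)(X_t)\,dW_t=\int_0^{\gamma(T)}g(B_u)\,dB_u,$$

and the brackets agree. We use the letter $S$ for the space of these functions $g$.

Property (P2) allows two simplifications. First, multiply a basis $(g_i)$ by the indicator of $\{\max_i|g_i|\le n\}$ and let $n\to\infty$. So we may suppose that $S$ consists of bounded functions.

Second, take compact intervals $J_n\uparrow s(J)$. Let $m_n$ equal $m$ on $J_n$ and $n$ times Lebesgue measure elsewhere, and let $\gamma_n$ be the inverse of $u\mapsto\int L_u^x\,m_n(dx)$. If $\gamma(T)<H$, then $\gamma_n(T)=\gamma(T)$ for large $n$. If $\gamma(T)=H$, then $\gamma_n(T)$ is at least the exit time from $J_n$. In that case also $\limsup\gamma_n(T)\le H$, because $B$ spends positive time outside $s(J)$ immediately after $H$. In both cases $\gamma_n(T)\to\gamma(T)$.

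It is thus enough to treat $Y_t=B_{\gamma(t)}$ when $m$ has a positive, locally integrable density on all of $\mathbb R$. Put $\ell^x_t=L^x_{\gamma(t)}$. Let $\Lambda^B_u$ be the statistic built from the integrals $\int_0^ug(B)\,dB$, $g\in S$, and put $\Lambda^Y_t=\Lambda^B_{\gamma(t)}$. We call $S$ *one-sided* if its elements vanish on $(-\infty,0]$. Bounds that are uniform in $S$ and $m$ hold from any starting point, by translation.

We use the following classical facts (Revuz & Yor, 1999, Chapters VI, XI and XII). Here $\mathsf R$ is a three-dimensional Bessel process from $0$.

- **(F1)** For $0\le x<z$, the variable $L^x_{H_z}$ is exponential with mean $2(z-x)$. Brownian motion started at $a>0$ and stopped at $0$ has mean local time $2(a\wedge y)$ at $y>0$.
- **(F2)** Under the Itô measure $\mathbf n$ of the excursions of $B$ from $0$, the height $Z$ satisfies $\mathbf n(Z>z)=1/(2z)$. Given $Z=z$, or given $Z>z$, the excursion up to its first passage at $z$ is distributed as $\mathsf R$ up to its first passage at $z$. Given $Z>z$, it continues independently as a Brownian motion stopped at $0$. The excursions of $\bar B-B$, indexed by $\bar B$, have intensity $2\mathbf n$ restricted to positive excursions.
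- **(F3)** The local times of $\mathsf R$ up to its first passage at $z$ are distributed as the squared modulus of a planar Brownian bridge on $[0,z]$. In particular, their mean at $y$ is at most $2y$. From any positive level, $\log\mathsf R$ in the clock $\int\mathsf R^{-2}du$ is a Brownian motion with drift $1/2$.

Let $D_z$ be the integral against $m$ of the local times in (F3). Its law is that of the time an excursion of $Y$ takes to reach $z$, given that it does. The decomposition of hitting times in the next proof is known; see Yamazato (1990).

**Lemma B.1.** *(i) For $z>0$, the variable $D_z$ has a log-concave density.*

*(ii) Let $x\ge0$ satisfy $\mathbb P(\ell^x_T>0)>0$. Conditionally on $\ell_T^x>0$, the variable $\ell^x_T$ has a finite mean $\bar\ell_x$ and a second moment at most $2\bar\ell_x^2$. For each $\varepsilon>0$, it is at most $\varepsilon\bar\ell_x$ with conditional probability at most $\varepsilon$.*

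*Proof.* (i) Expand the bridge of (F3) in its Karhunen–Loève basis in $L^2(m)$. The bridge has two independent coordinates, so $D_z$ is a convergent series of independent exponential variables. Log-concavity is preserved by convolution (Prékopa, 1973) and by nondegenerate weak limits.

(ii) Let $\Phi(t)$ be the probability that $Y$ hits $x$ strictly before time $t$. We claim that $\Phi$ is log-concave on $\mathbb R$. This is clear for $x=0$.

For $x>0$, the hitting time is the last zero before it plus an independent copy of $D_x$. By the compensation formula, this last zero has density $p_t(0,0)/(2x)$, where $p$ is the symmetric transition density, with respect to $m$, of $Y$ killed at $x$. The function $p_t(0,0)=\|p_{t/2}(0,\cdot)\|^2_{L^2(m)}$ is nonincreasing. So the distribution function of the last zero is concave on $[0,\infty)$, hence log-concave. Convolving it with the density of $D_x$ proves the claim.

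Let $\mathsf T$ be the inverse local time of $Y$ at $x$, counted from the hitting time. It is a subordinator independent of that time, and $\mathbb P(\ell^x_T>v)=\mathbb E\,\Phi(T-\mathsf T_v)$. Log-concavity gives

$$\Phi(T)\,\Phi(T-t-t')\le\Phi(T-t)\,\Phi(T-t'),\qquad t,t'\ge0 .$$

Hence $\bar F(v)=\mathbb P(\ell^x_T>v\mid\ell^x_T>0)$ satisfies $\bar F(v+v')\le\bar F(v)\bar F(v')$. It follows that

$$\bar\ell_x\le v\sum_{j\ge0}\bar F(jv)\le\frac v{1-\bar F(v)},$$

which gives the finiteness of the mean and the bound on the lower tail. The second moment is $2\iint\bar F(v+v')\,dv\,dv'\le2\bar\ell_x^2$. □

### B.2 Bounds at Brownian random times

For $0<a\le c$, let $\mathcal D(a,c)$ be the set of times $u$ such that $\bar B_u\le c$ and $B$ reaches the level $\bar B_u-a$ during the interval $\{v:\bar B_v=\bar B_u\}$. These are the times that lie in an excursion of depth at least $a$ below a maximum of at most $c$.

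**Proposition B.2.** *Let $S$ be one-sided and $0<\delta\le1/e$.*

*(i) For each $z>0$, $\ \mathbb P(\Lambda^B_{H_z}>10\lambda(\delta))\le5\delta$.*

*(ii) For $0<a\le c$, $\ \mathbb P\big(\sup_{u\in\mathcal D(a,c)}\Lambda^B_u>100\lambda(\delta a/c)\big)\le18\delta$.*

*Proof.* (i) Take $w(x)=z-x$ on $(0,z)$, and an orthonormal basis of $S$ in $L^2(w\,dx)$, modulo null functions. By (F1), $\mathbb EL^x_{H_z}=2w(x)$ and $\mathbb P(L^x_{H_z}<2\varepsilon w(x))\le\varepsilon$. Apply Lemmas A.1 and A.2 with $\varepsilon=\delta/d$.

(ii) Approximate a basis of $S$ in $L^2(0,c)$ by linearly independent polynomials. The stochastic integrals and their brackets converge in probability, uniformly on $[0,H_c]$. By lower semicontinuity, we may suppose that $S$ is a $d$-dimensional space of polynomials multiplied by $\mathbf 1_{(0,\infty)}$. The Itô–Tanaka formula then expresses the stochastic integrals as functionals of the path.

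Let $\mathbb P^z$ be the law of a path $B$ made of three phases:

1. $B$ is a Brownian motion until $H_z$.
2. $z-B$ is a copy of $\mathsf R$ until it reaches $a$, at a time $H'$.
3. $B$ is a Brownian motion until it returns to $z$, at a time $H''$.

Put $\varepsilon=\delta a/(dc)$. By (F2) and the compensation formula, the probability in (ii) is at most

$$\frac1a\int_0^c\mathbb P^z\Big(\sup_{H_z\le u\le H''}\Lambda^B_u>100d\log(1/\varepsilon)\Big)dz. \tag{B.1}$$

Fix $z$. Take $e$ and $\mathcal A$ from Lemma A.3 with $\kappa=\varepsilon^{-3}$, and set $e=0$ on $(-\infty,0]$. Under $\mathbb P^z$,

$$dB_u=d\widetilde B_u-\mathbf 1_{(H_z,H')}(u)\,\frac{du}{z-B_u}$$

for a Brownian motion $\widetilde B$. Hence

$$\int_0^ue(B)\,dB=V_u-U_u-U'_u,\qquad V_u=\int_0^ue(B)\,d\widetilde B,$$

where $U$ and $U'$ are the contributions of the drift when $B\in\mathcal A$ and when $B\notin\mathcal A$. Let $G$ be the bracket of $V$. We bound the three terms uniformly over $u\in[H_z,H'']$.

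*The term $V$.* We have $G_{H_z}\preceq G_u\preceq G_{H''}$. By (F1) and (F3), each phase has mean local time at most $2(z-x)$ at $x\in(0,z)$. Apply Lemma A.2 (ii) to $G_{H_z}$, Lemma A.2 (i) to $G_{H''}$, and Lemma A.1 to $V$. Except with probability $(8d+1)\varepsilon$, we get

$$G_u\succeq\varepsilon\,\mathrm{Id}\qquad\text{and}\qquad\Lambda(V_u,G_u)\le10d\log(1/\varepsilon).$$

*The term $U$.* By the Cauchy–Schwarz inequality,

$$\Lambda(U_u,G_u)\le\sum_{i=1}^dO_i,\qquad O_i=\int_0^\infty\mathbf 1\{\rho_i/\kappa\le\mathsf R_v\le\kappa\rho_i\}\,\frac{dv}{\mathsf R_v^2},$$

where $\mathsf R$ is continued beyond its passage at $a$. Apply (F3) from the first passage at $\rho_i/\kappa$. Then $O_i$ is at most the last time $v$ at which $W_v+v/2\le2\log\kappa$, for a Brownian motion $W$. Therefore

$$\mathbb P(O_i>t)\le\mathbb P\Big(\sup_v(-W_v-v/4)\ge t/4-2\log\kappa\Big)\le\kappa e^{-t/8}.$$

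With $t=32\log(1/\varepsilon)$, we get $\Lambda(U_u,G_u)\le32d\log(1/\varepsilon)$ except with probability $d\varepsilon$.

*The term $U'$.* By (F3) and Lemma A.3,

$$\mathbb E^z\sup_u|U'_u|\le2\sum_i\int_{(0,z)\setminus\mathcal A}|e_i|\le4\Gamma(z)\varepsilon^{3/2}.$$

Except with probability $4\Gamma(z)\varepsilon$, we thus have $\sup_u|U_u'|\le\sqrt\varepsilon$. Together with $G_u\succeq\varepsilon\,\mathrm{Id}$, this gives $\Lambda(U'_u,G_u)\le1$.

Since $(\sqrt{10}+\sqrt{32}+1)^2<100$, property (P3) bounds the integrand in (B.1) by $(10d+4\Gamma(z))\varepsilon$. By Lemma A.3, the quantity (B.1) is at most $18dc\varepsilon/a=18\delta$. □

Let $\tau^y_v=\inf\{u:L^y_u>v\}$, so that $\tau^y_0=H_y$ almost surely.

**Lemma B.3.** *There is a constant $C_1$ such that, for every $S$ and every $0<\delta\le1/2$:*

*(i) $\mathbb P(\Lambda^B_{\tau^y_v}>C_1\lambda(\delta))\le\delta$ for all $y\in\mathbb R$ and $v\ge0$;*

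*(ii) $\int_0^\infty f(t)\,\mathbb P(\Lambda^Y_t>C_1\lambda(\delta))\,dt\le\delta\int_0^\infty f(t)\,dt$ for all nonincreasing $f\ge0$.*

*Proof.* (i) Cut the path at $H_y$. By (P1), symmetry and the strong Markov property, it is enough to treat $H_y$ with $y>0$, and $\tau^0_v$ with $v>0$. We may also treat the two half-lines separately.

At time $H_y$, Proposition B.2 (i) handles the positive half-line. For the reflected path $-B$, this time belongs to $\mathcal D(y,y/\delta)$ with probability at least $1-\delta$. So Proposition B.2 (ii) handles the negative half-line.

At time $\tau^0_v$ the path is at $0$, and (F1) gives $\mathbb P(\bar B_{\tau_v^0}\le z)=e^{-v/(2z)}$. Hence $\tau^0_v\in\mathcal D(\delta v,v/\delta)$ with probability at least $1-2\delta$. Apply Proposition B.2 (ii) to $B$ and to $-B$.

(ii) Let $\zeta$ be an independent exponential time of rate $q$, and let $x$ be the threshold obtained in (i). Since $dA_u=\int dL^y_u\,m(dy)$,

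$$\mathbb P(\Lambda^Y_\zeta>x)=q\int m(dy)\int_0^\infty\mathbb E\big[\exp(-qA_{\tau^y_v});\,\Lambda^B_{\tau^y_v}>x\big]dv. \tag{B.2}$$

The strong Markov property gives $\mathbb E\exp(-qA_{\tau^y_v})=\psi(y)e^{-v\chi(y)}$, where $\chi(y)>0$ and $\psi(y)$ is the probability that $Y$ hits $y$ before $\zeta$. The computation that gave (B.2) also shows that $Y_\zeta$ has law $q\psi\chi^{-1}\,dm$.

By (i), the expectation in (B.2) is at most $\delta\wedge\psi e^{-v\chi}\le\sqrt{\delta\psi}\,e^{-v\chi/2}$. Consequently

$$\mathbb P(\Lambda^Y_\zeta>x)\le2\sqrt\delta\;\mathbb E\,\psi(Y_\zeta)^{-1/2}.$$

By continuity of the paths, $\psi(y)\ge\mathbb P(Y_\zeta\ge y)$ for $y\ge0$, and $\psi(y)\ge\mathbb P(Y_\zeta\le y)$ for $y\le0$. Thus $\mathbb P(\psi(Y_\zeta)\le p)\le2p$ for all $p$, and $\mathbb E\,\psi(Y_\zeta)^{-1/2}\le3$.

Taking $q=1/r$ gives $\int_0^r\mathbb P(\Lambda^Y_t>x)\,dt\le6e\,r\sqrt\delta$ for every $r>0$. A nonincreasing $f$ is almost everywhere a mixture of indicators of intervals $[0,r]$, and (ii) follows. □

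### B.3 One path at a deterministic time

**Proposition B.4.** *There is a constant $C_2$ such that $\mathbb P(\Lambda^Y_T>C_2\lambda(\delta))\le\delta$ for all $S$, $m$, $T$ and $0<\delta\le1/2$.*

*Proof.* By (P1) and symmetry, take $S$ one-sided. Put

$$u=\gamma(T),\qquad a=\delta^2\bar\ell_0,\qquad c=\delta^{-2}\bar\ell_0,\qquad\eta=\delta^3 .$$

Use (F1), Lemma B.1 and Markov's inequality to compare each of the local times below with $\delta\bar\ell_0$ or $\bar\ell_0/\delta$. This shows that

$$L^0_{H_a}<\ell^0_T<L^0_{H_c} \tag{B.3}$$

with probability at least $1-4\delta$. On this event $a\le\bar B_u<c$, and the excursion from $0$ in progress at time $u$ has height less than $c$. By Proposition B.2, except with probability $23\delta$,

$$\Lambda^B_v\le100\lambda(\delta^5)\qquad\text{for all }v\in\mathcal D(a,c)\cup\{H_a\}. \tag{B.4}$$

*Step 1: reduction to a rising excursion.* Suppose that (B.3) and (B.4) hold. If the interval $\{v:\bar B_v=\bar B_u\}$ contains a zero of $B$, then $u\in\mathcal D(a,c)$ and (B.4) applies.

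Otherwise this interval lies inside one positive excursion from $0$. That excursion has reached $a$ by time $u$, and it attains its height after $u$. Let $\alpha$ be the time of its first passage at $a$. Either $\alpha=H_a$, or $\bar B$ is constant between the start of the excursion and $\alpha$, in which case $\alpha\in\mathcal D(a,c)$. So (B.4) controls $\Lambda^B_\alpha$. By (P1), only the statistic on $[\alpha,u]$ remains.

We now use the clock of $Y$. Put $x=C_1\lambda(\eta^2)$. For $r>0$, let $\mathcal E_r$ be the set of excursions that

- reach $a$ by time $r$;
- have a height $Z<c$, attained after time $r$;
- have a statistic larger than $2x$ between their first passage at $a$ and time $r$.

We must bound the probability that an excursion starting at some time $t<T$ belongs to $\mathcal E_{T-t}$. By the compensation formula, it is at most

$$\mathbb E\int_0^T\mathbf n(\mathcal E_{T-t})\,d\ell^0_t\le\bar\ell_0\sup_{r>0}\mathbf n(\mathcal E_r). \tag{B.5}$$

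Fix $r$ and put $F(z)=\mathbb P(D_z>r)$. This function is nondecreasing. It is continuous, because $D_z$ has no atoms and is almost surely continuous at each fixed $z$. Define

$$z^*=c\wedge\inf\{z\ge a:F(z)\ge\eta\}.$$

*Step 2: excursions of $\mathcal E_r$ that have not reached $z^*$ by time $r$.* If there are any, then $z^*>a$ and $F\le\eta$ on $[a,z^*]$. They first reach the level $Z\wedge z^*$ after time $r$. By (F2), their measure is at most

$$\int_a^{z^*}F(z)\frac{dz}{2z^2}+\frac{F(z^*)}{2z^*}\le\frac\eta{2a}.$$

*Step 3: excursions of $\mathcal E_r$ that have reached $z^*$ by time $r$.* If there are any, then $z^*<c$ and $F(z^*)\ge\eta$. Cut the time interval at the first passage at $z^*$. By (P1), one of the two parts has a statistic larger than $x$.

The first part is a Brownian passage from $a$ to $z^*$. By (F2) and Lemma B.3 (i), this case has measure at most $\eta^2/(2a)$.

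For the second part, let $k$ be the density of $D_{z^*}$, and let $\mathbb P_{z^*}$ be the law of $Y$ started at $z^*$. By (F2), this case has measure at most

$$\frac1{2a}\int_0^rk(r-t)\,\mathbb P_{z^*}(\Lambda^Y_t>x)\,dt. \tag{B.6}$$

Let $t^*$ be a mode of $k$. The hazard rate of a log-concave density is nondecreasing, so it is at least $k(t^*)$ after $t^*$. Therefore

$$\eta\le F(z^*)\le\exp\big(-(r-t^*)_+\,k(t^*)\big).$$

The nonincreasing function $f(t)=\sup_{t'\le r-t}k(t')$ dominates $k(r-t)$, and

$$\int_0^\infty f\le1+(r-t^*)_+\,k(t^*)\le1+\log(1/\eta)\le1/\eta .$$

By Lemma B.3 (ii), the quantity (B.6) is at most $\eta/(2a)$.

Steps 2 and 3 give $\mathbf n(\mathcal E_r)\le3\eta/(2a)$, so (B.5) is at most $3\delta/2$. Altogether, $\Lambda^Y_T\le100\lambda(\delta^5)+2C_1\lambda(\delta^6)$ except with probability $29\delta$. □

### B.4 Proof of Theorem 3.1

Consider $N$ independent copies of $Y$, and take $S$ one-sided as before. We look for a level that exactly one path reaches.

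Let $\pi(x)$ be the probability that $Y$ hits $x\ge0$ before $T$. The function $\pi$ is nonincreasing, equals $1$ at $0$ and tends to $0$. It is continuous for the same reason as $F$ above. Put $n=\lceil\delta^{-3}\rceil$, and choose $a_1\ge\dots\ge a_n\ge0$ with

$$N\pi(a_i)=(i\delta^2)\wedge N .$$

Let $N_i$ be the number of paths that hit $a_i$ before $T$, and put $N_0=0$. Then $\mathbb P(N_n=0)\le e^{-1/\delta}\le\delta$. Each difference $N_i-N_{i-1}$ is binomial with mean at most $\delta^2$, so it exceeds $1$ with probability at most $\delta^4/2$. Hence, with probability at least $1-2\delta$, some index $i$ satisfies $N_i=1$.

Fix $i$, write $a=a_i$, and split the state space at $a$.

*Above $a$.* A path contributes to the statistic of $S\mathbf 1_{(a,\infty)}$ only after it hits $a$. Apply the strong Markov property at that time, and then Proposition B.4. The expected number of paths whose own statistic exceeds $C_2\lambda(\delta^5)$ is at most $N\pi(a)\delta^5\le2\delta^4$. Therefore

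$$\mathbb P\big(N_i=1,\ \Lambda(S\mathbf 1_{(a,\infty)})>C_2\lambda(\delta^5)\big)\le2\delta^4 .$$

*Below $a$.* For $0<x\le a$, let $Z(x)$ be the sum of the $N$ local times $\ell^x_T$. Put $p=N\pi(x)$ and $w(x)=\mathbb EZ(x)=p\bar\ell_x$. The function $w$ is bounded on $(0,a]$, since it is dominated by a multiple of a resolvent density. On $\{N_i=1\}$ we have $Z(x)>0$ almost surely.

Let $\varepsilon\le1/4$. Condition on the set of paths that hit $x$, and apply Lemma B.1 to the first of them. This gives

$$\mathbb P\big(0<Z(x)<2\varepsilon w(x)\big)\le2\varepsilon p .$$

Lemma B.1 also gives $\operatorname{Var}Z(x)\le2p\bar\ell_x^2$, so Chebyshev's inequality bounds the same probability by $8/p$. It is therefore at most $4\sqrt\varepsilon$, whatever the value of $p$.

Take a basis of $S\mathbf 1_{(0,a]}$ that is orthonormal in $L^2(w\,dx)$, modulo null functions. Lemmas A.1 and A.2 with $\varepsilon=(\delta^4/d)^2$ give

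$$\mathbb P\big(N_i=1,\ \Lambda(S\mathbf 1_{(0,a]})>20\lambda(\delta^4)\big)\le\varepsilon+d\varepsilon+8d\sqrt\varepsilon\le10\delta^4 .$$

Now sum over the $n\le2\delta^{-3}$ indices and use (P1). We obtain

$$\mathbb P\big(\Lambda(S)>C_2\lambda(\delta^5)+20\lambda(\delta^4)\big)\le26\delta .$$

This proves the tail bound. The bound on the expectation follows by integration. □

## C Proofs of Section 4

*Proof of Theorem 4.1.* Define

$$\Xi=\frac1{NT}\sum_{k=1}^K\sigma_k^2\,\Lambda(\mathcal P_k).$$

Theorem 3.1 with $d=M+1$ gives the bound on $\mathbb E\,\Xi$.

For $f\in\mathcal S_\infty$, the function $f_k=f\mathbf 1_{I_k}$ lies in $\mathcal P_k$, and $Q(f_k)\le\sigma_k^2NT\|f_k\|_N^2$. Hence

$$\frac{2\nu(f)}{NT}-\|f\|_N^2\le\frac1{NT}\sum_k\Big(2\nu(f_k)-\frac{Q(f_k)}{\sigma_k^2}\Big)\le\Xi. \tag{C.1}$$

For $h\in\mathcal S_\infty$, the contrast can be written as

$$\gamma_N(h)=\|h-\tilde b\|_N^2-\|\tilde b\|_N^2-\frac{2\nu(h)}{NT}.$$

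By (C.1), $\nu$ vanishes on the kernel of $\|\cdot\|_N$ in $\mathcal S_\infty$. So a minimizer exists for $L=\infty$, and it exists by compactness for finite $L$.

Since $\mathcal S_L$ is convex, $\gamma_N(h)\ge\gamma_N(\widehat b_L)+\|\widehat b_L-h\|_N^2$ for all $h\in\mathcal S_L$. With $f=\widehat b_L-h$, this reads

$$\|\widehat b_L-\tilde b\|_N^2\le\|h-\tilde b\|_N^2+\frac{2\nu(f)}{NT}-\|f\|_N^2 ,$$

and (C.1) concludes. □

*Proof of Proposition 4.2.* With positive probability, the paths $2,\dots,N$ stay below $u_0$. Let $r$ be the time that remains when the first path hits $u_0$. Its density is bounded below on a right neighbourhood of $0$. Given $r$, the rest of that path is $u_0+\sqrt r\,B_{t/r}$ for $0\le t\le r$, where $B$ is a Brownian motion.

Work on the event $\{\bar B_1<1,\ B_1<0\}$, with $\sqrt r<1\wedge(u_1-u_0)$. By scaling,

$$\widehat b_\infty(x)=r^{-1/2}P\big((x-u_0)/\sqrt r\big)\qquad\text{on }I_1,$$

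where $P$ is the least squares polynomial fitted on the positive half-line to $(B_t)_{t\le1}$. It does not depend on $r$. It is nonzero, because $\int_0^1\mathbf 1_{\{B>0\}}dB=-L^0_1/2\ne0$.

The density of $\mu$ is bounded below on $I_1$. By equivalence of norms on polynomials, $\mathcal R(\widehat b_\infty,0)\ge c|P|^2/r$, where $|P|$ is the norm of the coefficients and $c>0$ does not depend on $r$. The integral over $r$ diverges. □

*Proof of Theorem 4.3.* Fix $h\in\mathcal S_L$ and put $f=\widehat b_L-h$. On $I_k$,

$$(\bar b_L-b)^2\le(\widehat b_L-b)^2\wedge4b_k^2\le2(h-b)^2+2\,(f^2\wedge2b_k^2).$$

Apply Lemma A.4 to each space $\mathcal P_k$ with $\kappa=2b_k^2$, and sum over $k$:

$$\mathbb E\,\mathcal R(\bar b_L,\tilde b)\le2\mathcal R(h,\tilde b)+128(M+1)\Big(\mathbb E\|f\|_N^2+\frac2N\sum_kb_k^2\Big).$$

Theorem 4.1 gives $\mathbb E\|f\|_N^2\le4\mathcal R(h,\tilde b)+2\,\mathbb E\,\Xi$. Taking the infimum over $h$ ends the proof. □

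*Proof of Corollary 4.4.* We use quasi-interpolation (de Boor, 1978, Chapter XII). For any knots, it provides $h\in\mathcal S_\infty$ with the following property. On each cell, $|h-b|$ is at most $C_M$ times the uniform distance from $b$ to the polynomials of degree at most $M$, taken over that cell and its $M$ neighbours on each side. If this union of cells has length $\omega$, Taylor's formula bounds the distance by $R\omega^\beta$.

(i) We get $\mathcal R(h,\tilde b)\le CK_N^{-2\beta}$. The remaining term in Theorem 4.3 is at most $CK_N/N$.

(ii) The cells in $[i,i+1)$ have length at most $1\wedge\big((1+|i|)^4/K_N\big)$. Hence $|h-b|(x)\le C(1+|x|)^{4\beta}K_N^{-\beta}$ on $I$. Outside $I$ we have $h=0$ and $|x|^4\ge K_N$, so $|h-b|(x)\le C_0(1+|x|)^{1+4\beta}K_N^{-\beta}$.

By linear growth of the coefficients, each moment of $\mu$ is bounded in terms of $C_0,T,x_0$. Therefore

$$\mathcal R(h,\tilde b)+\mathcal R(\tilde b,b)=\mathcal R(h,b)\le CK_N^{-2\beta}.$$

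With $\sigma_k=b_k$, we also have

$$\sum_k\Big(\frac{\sigma_k^2}T+b_k^2\Big)\le C\sum_{|i|\le A_N}(1+|i|)^2\Big(1+\frac{K_N}{(1+|i|)^4}\Big)\le C(A_N^3+K_N)\le CK_N .$$

Since $\mathcal R(\bar b_\infty,b)=\mathcal R(\bar b_\infty,\tilde b)+\mathcal R(\tilde b,b)$, Theorem 4.3 gives

$$\mathbb E\,\mathcal R(\bar b_\infty,b)\le C\big(K_N^{-2\beta}+K_N/N\big)\le CN^{-2\beta/(2\beta+1)}.\qquad\square$$
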